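# Optimization of Lipschitz t-norm Forms on Sunflower Graphs and Trees

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the maximum of a t-norm form over a rational sub-box of the unit cube, computed with absolute error one, for a fixed and efficiently evaluable Lipschitz t-norm. For the product t-norm and a positive semidefinite matrix, this problem is known to be polynomial on sunflower graphs with a given cut. We show that no other Archimedean Lipschitz t-norm has this property, unless FPT = W[1]. More generally, we bound the complexity from above and below in terms of the packing number of one set determined by the t-norm. For polynomially bounded coefficients and the minimum, Łukasiewicz or Hamacher product t-norm, time $2^{O(\log^2 n)}$ suffices, and the exponent 2 is optimal under the Satisfiability Hypothesis. Finally, for Hamacher t-norms with rational parameter greater than 2 and coefficients written in binary, the problem is NP-hard on trees. All lower bounds hold for positive definite matrices.**

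## I. Introduction

This paper continues the work of Hladík, Černý and Kreinovich [4]. They showed that a convex quadratic form can be maximized over a box in polynomial time when its interaction graph is a sunflower with a known cut, and they also treated a class of forms on trees. They then replaced the products $x_ix_j$ by a t-norm $T(x_i,x_j)$. On unrestricted graphs this replacement preserves NP-hardness for every Lipschitz t-norm; see also [5].

Our question is whether the replacement also preserves the *polynomial* cases. With few exceptions it does not. We remove from $[0,1]$ the open intervals on which $T$ is a rescaled product, and count how many points with mutual distances at least $1/Q$ fit into the rest. This number $\nu(Q)$ measures how many states a variable has at precision $1/Q$. Up to a constant factor, that many states suffice (Proposition 1). Conversely, coefficients polynomial in $Q$ and the cut size let the cut variables encode an arbitrary clique problem with that many states each (Proposition 2). No differentiability is assumed.

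For quadratic functions, much more is now known than in [4]. Khajavirad [6] and Del Pia and Khajavirad [2] found wider tractable classes. The latter paper solves all quadratic problems on forests, and proves NP-hardness for quadratics of treewidth two and for quartics on paths. Those hardness results need concave squares or quartic monomials, and a t-norm form with a positive semidefinite matrix contains neither.

Our main step is to produce a concave square from the associativity of $T$ (Lemma 2). The clique encoding that follows is close to that of Froese, Grillo, Hertrich and Stargalla [3] for ReLU networks of small input dimension. We know of no earlier lower bound for t-norm forms on sunflower graphs or trees.

We write $t_+=\max\{t,0\}$, and logarithms are binary. Constants may depend on $T$. For parameterized complexity see [1], and for t-norms see [7].

The *Satisfiability Hypothesis* (SH) of Stearns and Hunt [10] is equivalent to the statement that for no $\varepsilon>0$ can 3-SAT with $m$ clauses be solved in time $2^{O(m^{1-\varepsilon})}$; see [9, Lemma 2.1]. We do not use the Exponential Time Hypothesis, whose recent refutation is discussed in [9].

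## II. t-norm forms on interval domain

A t-norm is a commutative, associative, nondecreasing operation on $[0,1]$ with identity 1. Fix a t-norm $T$ and an integer $\alpha\ge1$ with
$$|T(x,y)-T(x',y)|\le\alpha|x-x'|.$$
An instance consists of a rational box $\boldsymbol x\subseteq[0,1]^n$, a rational vector $b$ and a rational symmetric positive semidefinite matrix $A$. Put
$$f_T(x)=\sum_i(b_ix_i+a_{ii}x_i^2)+\sum_{i\ne j}a_{ij}T(x_i,x_j),\qquad \overline f=\max_{x\in\boldsymbol x}f_T(x).$$
Let $L$ be the encoding length and $W=\lceil1+\sum|b_i|+\sum|a_{ij}|\rceil$. *Computing* $\overline f$ means finding it with absolute error at most 1. Other accuracies are obtained by scaling.

The interaction graph joins $i\ne j$ when $a_{ij}\neq0$. It is a *sunflower graph* if deleting a cut of $O(\log n)$ vertices leaves components of size $O(\log n)$. The cut is always supplied with the input.

**Assumption.** Throughout, $T$ is Lipschitz and can be evaluated at rational points with error $1/R$ in time polynomial in $R$ and the length of the arguments.

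The second requirement is necessary for tractability. On a one-point box, with $b=0$ and all four entries of $A$ equal to $R$, we have $\overline f=R(x^2+y^2)+2R\,T(x,y)$.

*Blocks:* We use the representation theorem of Mostert–Shields and Ling for continuous t-norms [7, Ch. 5]. The set $E=\{c:T(c,c)=c\}$ is closed and contains 0 and 1. Call the closures of the components of $[0,1]\setminus E$ *blocks*. The theorem states:

- $T(x,y)=\min\{x,y\}$ unless $x$ and $y$ are interior to the same block.
- For each block $[p,q]$ there is a continuous nonincreasing $h\colon[0,\infty)\to[p,q]$, with $h(0)=q$ and limit $p$, such that
$$T(h(s),h(t))=h(s+t).\tag{1}$$
It is strictly decreasing on $[0,\omega)=\{s:h(s)>p\}$, where $\omega\le\infty$.

The t-norm is *Archimedean* if $E=\{0,1\}$. Call $[p,q]$ a *product block* if
$$T(x,y)=p+\frac{(x-p)(y-p)}{q-p}\qquad\text{on }[p,q]^2.$$

Let $S$ be $[0,1]$ with the interiors of all product blocks removed. For a positive integer $Q$, let $\nu(Q)$ be the largest size of a subset of $S$ with mutual distances at least $1/Q$. Keeping every $c$-th point shows that $\nu(cQ)\le c\,\nu(Q)$ for positive integers $c$.

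We say that $T$ is *thick* if $S$ contains an interval of positive length; then $\nu(Q)=\Theta(Q)$. Otherwise $T$ is *thin*; then every block is a product block and $S=E$. The product has $S=\{0,1\}$. The minimum, and every Archimedean t-norm other than the product, has $S=[0,1]$.

**Lemma 1.** *In time polynomial in $R$ one can compute a set $G_R\subseteq\{0,1/R,\dots,1\}$ of size $O(\nu(R))$ such that every point of $S$ is within $1/R$ of $G_R$. If $T$ is thin, every point of $G_R$ is also within $6/R$ of $S$.*

*Proof:* If $T$ is thick, take the whole grid. If $T$ is thin, put $d(x)=x-T(x,x)$. This function vanishes on $S$ and equals $(x-p)(q-x)/(q-p)$ on a block $[p,q]$. Hence
$$\tfrac12\operatorname{dist}(x,S)\le d(x)\le\operatorname{dist}(x,S).$$
Evaluate $d$ on the grid with error $1/R$, and keep the points whose computed value is at most $2/R$. Every grid point within $1/R$ of $S$ is kept, and every kept point is within $6/R$ of $S$. Each kept point is therefore within $7/R$ of a fixed maximal $1/R$-separated subset of $S$. This gives $|G_R|\le15\nu(R)$. ∎

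## III. Upper bound on sunflower graphs

**Proposition 1.** *Given a cut of size $k$ that leaves components of size at most $\ell$, one can compute $\overline f$ in time*
$$(C\nu(W))^{k+\ell}\operatorname{poly}(L,W),$$
*where $C$ depends only on $T$.*

*Proof:* For every $y$, the function $T(\cdot,y)$ is affine on each product block. Since $a_{ii}\ge0$, the form is convex in $x_i$ on such a block. Moving one coordinate at a time, we obtain a maximizer in which each $x_i$ belongs to $S$ or is an endpoint of $\boldsymbol x_i$.

The form is $2\alpha W$-Lipschitz in the maximum norm. Put $R=4\alpha W$, and restrict $x_i$ to the endpoints of $\boldsymbol x_i$ and the projections of $G_R$ onto $\boldsymbol x_i$. This loses at most $1/2$ and leaves $O(\nu(W))$ values per variable. Evaluating $T$ with error $1/(2W)$ costs at most another $1/2$. As in [4], enumerate the values on the cut and solve each component by exhaustive search. ∎

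## IV. Simulation of a concave square

An *atom* is one of the functions
$$\pm1,\qquad\pm T(x,c),\qquad(T(x,c)-\theta)_+\qquad(c,\theta\in[0,1]).$$
A *mixture of weight $M$* is an integral of atoms against a nonnegative measure of total mass at most $M$. It is $\alpha M$-Lipschitz. The last atom is allowed only with a positive sign, because Section V obtains it by maximizing over an extra variable.

**Lemma 2.** *There are a rational interval $I$ of positive length and an integer $C_0\ge1$ such that, for every $0<\eta\le1$, some mixture $U$ of weight $C_0/\eta$ satisfies*
$$U(x)\le-x^2+\eta\ \text{ on }I,\qquad U(x)\ge-x^2-\eta\ \text{ on }I\cap S.$$
*Here $I=[0,1]$ if $T$ is thin, and $I\subseteq S$ if $T$ is thick.*

*Proof:* Suppose first that all blocks are product blocks, so $S=E$. Let $g$ equal $x^2$ on $E$ and be affine on each block. Then $g$ is the supremum of $x^2$ and the lines extending these chords. Thus $g$ is convex, $g(x)\ge x^2$, and its slopes lie in $[0,2]$.

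The measure $g''$ on $(0,1)$ is concentrated on $E$, where $T(x,c)=\min\{x,c\}$. Comparing derivatives and the values at 0 gives
$$-g(x)=-g'(1-)\,T(x,1)+\int T(x,c)\,g''(dc).$$
So $U=-g$ is a mixture of weight 4, and it works for any $I$.

Suppose now that $[p,q]$ is a block but not a product block, and let $h$ be as in (1). We find $I\subset(p,q)\subseteq S$ on which $|U(x)+x^2|\le\eta$.

*Step 1: $h$ is Lipschitz away from zero.* For $0\le s\le r$ and $\delta>0$, equation (1) gives
$$h(r)-h(r+\delta)=T(h(s),h(r-s))-T(h(s+\delta),h(r-s))\le\alpha\big(h(s)-h(s+\delta)\big).$$
Integrating over $s\in[0,r]$, we get
$$r\big(h(r)-h(r+\delta)\big)\le\alpha\Big(\int_0^\delta h-\int_r^{r+\delta}h\Big)\le\alpha\delta.$$
Hence $h$ is Lipschitz on $[r,\infty)$ for every $r>0$.

*Step 2: two averages with a smooth nonlinear relation.* For $c\in[p,q]$ we have $T(p,c)=p$ and $T(q,c)=c$. If all these functions $T(\cdot,c)$ were affine on $[p,q]$, the block would be a product block. So there are $t\ge0$ and $0<s_1<s_2<s_3<\omega$ such that the three points $(h(s_i),h(s_i+t))$ are not collinear.

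We smooth $h$ by averaging its translates, a device familiar from neural network approximation [8]. Let $\varphi$ be a $C^\infty$ probability density supported in $[0,\epsilon]$, and put
$$H(s)=\int h(s+\tau)\varphi(\tau)\,d\tau.$$
Fix $\epsilon$ so small that $s_3+\epsilon<\omega$ and the points $(H(s_i),H(s_i+t))$ are still not collinear. The function $H$ is smooth, and
$$H'(s)=\int\varphi(r-s)\,dh(r)<0\qquad\text{on }[s_1,s_3].$$
Therefore $\Gamma(z)=H(H^{-1}(z)+t)$ is smooth and not affine on $H([s_1,s_3])$.

Define
$$Z(x)=\int T(x,h(\tau))\varphi(\tau)\,d\tau,\qquad Y(x)=\int T(x,h(t+\tau))\varphi(\tau)\,d\tau.$$
The functions $\pm Z$ and $\pm Y$ are mixtures of weight 1. By (1), $Z(h(s))=H(s)$ and $Y(h(s))=H(s+t)$. So $Y=\Gamma(Z)$ on $h([s_1,s_3])$.

Choose a rational interval $I\subset h([s_1,s_3])$, a sign $e=\pm1$ and $\kappa>0$ such that $e\Gamma''\ge\kappa$ on $J=Z(I)$. None of these choices depends on $\eta$.

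*Step 3: convex functions of $Z$ are mixtures.* For fixed $x$ and $\xi$, the differences $T(x,c)-T(\xi,c)$ are all nonnegative or all nonpositive. Consequently
$$(Z(x)-Z(\xi))_+=\int\big(T(x,h(\tau))-T(\xi,h(\tau))\big)_+\varphi(\tau)\,d\tau,$$
which is a mixture of weight 1. For a smooth convex $\Psi$ on $J$ and $z_0=\min J$, Taylor's formula reads
$$\Psi(z)=\Psi(z_0)+\Psi'(z_0)(z-z_0)+\int_J(z-\zeta)_+\Psi''(\zeta)\,d\zeta.$$
Thus $\Psi(Z)$ agrees on $I$ with a mixture of weight $|\Psi(z_0)|+2|\Psi'(z_0)|+\int_J\Psi''$.

*Step 4: the square.* By Step 1, the function $\psi(z)=-h(H^{-1}(z))^2$ is Lipschitz on $J$. It satisfies $\psi(Z(x))=-x^2$ on $I$. Extend $\psi$ by constants and mollify it at a scale proportional to $\eta$. This gives a smooth $\psi_\eta$ with
$$|\psi_\eta-\psi|\le\eta,\qquad|\psi_\eta'|\le C_1,\qquad|\psi_\eta''|\le C_1/\eta,$$
where $C_1$ is independent of $\eta$.

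With $\lambda=C_1/(\kappa\eta)$, the function $\Psi=\psi_\eta+\lambda e\Gamma$ is convex on $J$. By Step 3,
$$\Psi(Z)-\lambda eY=\psi_\eta(Z)$$
agrees on $I$ with a mixture $U$ of weight $O(1/\eta)$. It differs from $-x^2$ by at most $\eta$. ∎

This proof uses $h$, which is not given to us. The next lemma finds a suitable mixture from values of $T$ alone.

**Lemma 3.** *Let $Q$ and $1/\eta$ be positive integers, and put $\Delta=|I|/(2Q)$. In time $\operatorname{poly}(Q,1/\eta)$ one can compute:*

- *a set $\Xi\subset I$ of at least $\nu(Q)$ rational points with mutual distances at least $\Delta$;*
- *a finite mixture $U$ with rational coefficients and weight $O(1/\eta)$, such that $U(x)\le-x^2+\eta$ on $I$ and $U(x)\ge-x^2-\eta$ on $\Xi$.*

*The parameters $c,\theta$ of its atoms are multiples of $1/R$ for an integer $R\le\operatorname{poly}(Q,1/\eta)$.*

*Proof:* Put $M=4C_0/\eta$ and $R=\max\{4Q,100\alpha M/\eta\}$. If $T$ is thick, let $\Xi$ consist of the $Q+1$ points dividing $I$ into equal parts. If $T$ is thin, greedily select a largest $\Delta$-separated subset of $G_R$. It has at least $\nu(Q)$ points, because $1/Q-2/R\ge\Delta$. In both cases every point of $\Xi$ is within $6/R$ of $I\cap S$.

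Consider a linear program whose unknowns are the coefficients of the $O(R^2)$ atoms with $c,\theta\in\{0,1/R,\dots,1\}$. The coefficients are nonnegative and sum to at most $M$. Write $\widetilde U$ for the mixture evaluated using values of $T$ with error $1/R$. We require
$$\widetilde U(x)+x^2\le\eta/2$$
at the $R+1$ points dividing $I$ into equal parts, and
$$\widetilde U(\xi)+\xi^2\ge-\eta/2\qquad(\xi\in\Xi).$$

For any mixture of weight $M$, rounding its parameters to the grid changes it by at most $(\alpha+1)M/R$. Inexact evaluation changes it by at most $M/R$. Moving $x$ by at most $6/R$ changes $U(x)+x^2$ by at most $6(\alpha M+2)/R$. These errors sum to at most $21\alpha M/R<\eta/4$.

Hence the rounded mixture of Lemma 2, taken with accuracy $\eta/4$, is feasible. The same estimates show that every feasible solution has the required properties. A rational one can be found in polynomial time. ∎

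## V. Lower bound on sunflower graphs

In the Multicolored Clique problem, a graph with vertex classes $V_1,\dots,V_k$ is given, and we ask for a clique meeting every class. The problem is W[1]-complete with parameter $k$ [1, Ch. 13].

**Proposition 2.** *Given $Q$ and a Multicolored Clique instance with $k\ge2$ classes of size at most $\nu(Q)$, one can construct in time $\operatorname{poly}(k,Q)$ a t-norm form, a box and a number $\tau$ such that:*

1. *$A$ is positive definite and $W\le\operatorname{poly}(k,Q)$;*
2. *the interaction graph is bipartite, with $k$ vertices on one side and degrees at most two on the other;*
3. *$\overline f\ge\tau+2$ if the clique exists, and $\overline f\le\tau-2$ otherwise.*

*Proof:* We may assume that every two classes are joined by an edge, since otherwise the answer is known. Put
$$\Delta=\frac{|I|}{2Q},\qquad K=\Big\lceil\frac2\Delta\Big\rceil,\qquad\rho=\frac{\Delta}{K+2},\qquad\lambda_i=1+2K^2(k-i)+2(i-1).$$
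Apply Lemma 3 with $1/\eta=\lceil10\rho^{-2}\sum_i\lambda_i\rceil$. Identify each class $V_i$ with a subset of $\Xi$.

*Encoding the graph.* Distinct pairs $(\xi,\xi')\in\Xi^2$ give numbers $K\xi+\xi'$ at distance at least $\Delta$. This is clear if their first coordinates agree, and otherwise the distance is at least $K\Delta-1\ge1$. For $i<j$ define
$$P_{ij}=\{K\xi+\xi':\xi\in V_i\text{ is adjacent to }\xi'\in V_j\},\qquad P'=\{K\xi-\xi':\xi,\xi'\in\Xi\}.$$
On $I^k$ consider
$$F(x)=-\sum_i\operatorname{dist}(x_i,\Xi)^2-\sum_{i<j}\Big(\operatorname{dist}(Kx_i+x_j,P_{ij})^2+\operatorname{dist}(Kx_i-x_j,P')^2\Big).$$

A multicolored clique gives a point of $\Xi^k$ with $F=0$. Conversely, suppose $F(x)>-\rho^2$. Then each $x_i$ is at distance less than $\rho$ from some $\xi_i\in\Xi$, and
$$\operatorname{dist}(K\xi_i+\xi_j,P_{ij})<(K+2)\rho=\Delta.$$
So $\xi_i\in V_i$ and $\xi_j\in V_j$ are adjacent for all $i<j$. Thus $F\le-\rho^2$ everywhere if there is no clique.

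*Removing the concave squares.* For $P=\{z_1<\dots<z_r\}$ we have
$$\begin{aligned}-\operatorname{dist}(t,P)^2&=-t^2+\max_j(2z_jt-z_j^2)\\&=-t^2+2z_1t-z_1^2+\sum_{j<r}(z_{j+1}-z_j)(2t-z_j-z_{j+1})_+.\end{aligned}$$
Moreover, $(Kx_i+x_j)^2+(Kx_i-x_j)^2=2K^2x_i^2+2x_j^2$. Therefore $F+\sum_i\lambda_ix_i^2$ is an affine function plus a sum of positive parts of affine functions, each involving at most two variables.

Put
$$F_1(x)=F(x)+\sum_i\lambda_i\big(x_i^2+U(x_i)\big).$$
By the choice of $\eta$, its maximum on $I^k$ is at least $-\rho^2/10$ if a clique exists, and at most $-9\rho^2/10$ otherwise.

Now use $x=T(x,1)$, $T=T_+$ and $-T=(1-T)_+-1$. They show that $F_1$ is an affine function plus polynomially many terms
$$\Big(\sum_iw_iT(x_i,c)-\theta\Big)_+.\tag{2}$$
In each term at most two $w_i$ are nonzero, and $|w_i|,|\theta|\le\operatorname{poly}(k,Q)$. Terms with $c=0$ are constant, so we may assume $c\ge1/R$.

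*One new variable per term.* For a term (2), introduce $y\in[0,c]$ and put
$$g(x,y)=\sum_iw_iT(x_i,y)-\theta y/c.$$
Then (2) equals $\max\{g(x,0),g(x,c)\}$. The function $g$ is $\Lambda$-Lipschitz in $y$, where $\Lambda=\alpha\sum|w_i|+|\theta|/c$. Since $y(c-y)\ge\frac c2\min\{y,c-y\}$, every $B\ge2\Lambda/c$ satisfies
$$\max_{0\le y\le c}\big(g(x,y)+By(y-c)\big)=\max\{g(x,0),g(x,c)\}.$$
This is the penalty idea of [4, Proposition 3], although we do not need the penalized function to be convex.

Replace every term (2) by $g(x,y)+By(y-c)$, with its own variable $y$ and a common $B$. Up to an additive constant, the result is a t-norm form with property 2 and the same maximum as $F_1$.

*Positive definiteness.* Add $\mu\sum_{i\le k}x_i^2$ with $\mu=\rho^2/(10k)$. This raises the maximum by at most $\rho^2/10$. The matrix becomes
$$\begin{pmatrix}\mu\,\mathrm{Id}&N\\N^{\mathsf T}&B\,\mathrm{Id}\end{pmatrix},$$
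where $N$ does not depend on $B$. It is positive definite once $\mu B$ exceeds the sum of the squared entries of $N$. A polynomially bounded $B$ meets all our requirements.

Finally, multiply by $10/\rho^2$. The maximum is now at least $-1$ or at most $-8$, according as the clique exists or not. Removing the additive constant determines $\tau$. ∎

We may pad these instances with isolated variables fixed at 0 and having $a_{ii}=1$. In this way we obtain
$$k\le\log n,\qquad W\le2n,\qquad L\le2^{O(k)}\operatorname{poly}(Q).\tag{3}$$
The graph is then a sunflower whose components are single vertices.

**Corollary 1.** *Assume FPT $\neq$ W[1], and let $T$ have finitely many blocks. Then $\overline f$ can be computed on sunflower graphs in time $\operatorname{poly}(L,W)$ if and only if the product blocks cover $[0,1]$. In particular, the product is the only Archimedean Lipschitz t-norm with this property.*

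*Proof:* If the product blocks cover $[0,1]$, then $S$ is finite and Proposition 1 applies. Otherwise $T$ is thick, and Proposition 2 applies to any Multicolored Clique instance with $Q$ linear in its size. By (3), a polynomial algorithm would solve that instance in time $2^{O(k)}\operatorname{poly}(Q)$. ∎

**Corollary 2.** *Let $\sigma\in(0,1]$ be rational, and suppose that $\log\nu(Q)=\Theta(\log^\sigma Q)$. On sunflower graphs with $W\le\operatorname{poly}(n)$, the value $\overline f$ can be computed in time*
$$2^{O(\log^{1+\sigma}n)}\operatorname{poly}(L).$$
*Under SH, the exponent $1+\sigma$ cannot be lowered, even for $W\le 2n$. Every thick t-norm has $\sigma=1$, and every rational $\sigma\in(0,1]$ occurs for some 1-Lipschitz t-norm.*

*Proof:* The upper bound is Proposition 1.

For the lower bound we use the standard grouping reduction. Split the $m$ clauses of a 3-CNF formula into $k=\lceil m^{1/(1+\sigma)}\rceil$ groups of $O(k^\sigma)$ clauses. Let $V_i$ consist of the consistent choices of one literal from each clause of group $i$. Join two choices when they are consistent with each other. A multicolored clique exists exactly when the formula is satisfiable.

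Since $|V_i|\le2^{O(k^\sigma)}$, we can take $Q=2^{O(k)}$, and (3) gives $n,L\le2^{O(k)}$. An exponent $1+\sigma-\varepsilon$ with $0<\varepsilon<\sigma$ would then solve 3-SAT in time $2^{O(m^{1-\varepsilon/(1+\sigma)})}$, contrary to SH.

For the last claim, divide each interval $[2^{-j},2^{1-j}]$, $j\ge1$, into $N_j=2^{\lceil j^\sigma\rceil}$ equal product blocks, and let $T=\min$ outside the squares of these blocks. This ordinal sum is a 1-Lipschitz t-norm that can be evaluated exactly in polynomial time. For integers $u\ge2$,
$$N_{\lfloor u/2\rfloor}\le\nu(2^u)\le1+\sum_{j\le u}(N_j+1),$$
so $\log\nu(Q)=\Theta(\log^\sigma Q)$. ∎

**Remark 1.** As observed in [4], hardness on unrestricted graphs does not use associativity. Here associativity is essential. Interpolate the Łukasiewicz t-norm bilinearly from the grid $\{0,\frac12,1\}^2$. The resulting operation is 1-Lipschitz, satisfies the other three axioms, has no idempotent in $(0,1)$, and is not the product. Yet its forms are polynomial on sunflower graphs, since each variable needs only its two endpoints and the value $\frac12$.

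**Remark 2.** It also matters that the box is part of the input. For $T=\min$, the form is convex on each simplex of $[0,1]^n$ determined by an ordering of the coordinates. On the unit box its maximum is therefore attained at a 0/1 point, and the algorithm of [4] still works.

## VI. Trees and graphs of treewidth two

On graphs of bounded treewidth, dynamic programming over the values used in Proposition 1 takes time $\operatorname{poly}(L,W)$. For the product, two values per variable suffice and the time is $\operatorname{poly}(L)$. We show that the dependence on $W$ cannot be removed in general, unless P = NP.

The Hamacher t-norms are
$$T_\gamma(x,y)=\frac{xy}{1+(\gamma-1)(1-x)(1-y)},\qquad\gamma\ge0,$$
with $T_0(0,0)=0$. They are Lipschitz, $T_1$ is the product, and $T_0$ is the Hamacher product listed in [4].

**Proposition 3.** *Fix a rational $\gamma\ge0$ with $\gamma\ne1$. For $T=T_\gamma$, positive definite $A$ and data written in binary, computing $\overline f$ is NP-hard on graphs of treewidth at most two. If $\gamma>2$, it is NP-hard on trees, even on caterpillars of bounded degree.*

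*Proof:* We encode Partition by partial sums in the standard way, obtaining a quadratic of treewidth two and a quartic on a path. Stronger hardness results for such polynomials are proved in [2]. The new step is their simulation by a t-norm form.

*Two polynomials.* Given $m$ positive integers with sum $N$, divide them by $N$ to obtain $d_1,\dots,d_m$. We must decide whether $\sum s_id_i=0$ for some signs $s_i$. With all variables in $[-1,1]$, put
$$P_1=-u_0^2-u_m^2-\sum_{i=1}^m\big[(u_i-u_{i-1}-d_iv_i)^2+(1-v_i^2)\big],$$
$$P_2=-u_0^2-u_m^2-\sum_{i=1}^m\big[(w_i-u_{i-1}^2)^2+(w_i-v_i^2)^2+(u_i-v_i-d_i)^2\big].$$
The graph of $P_1$ is a chain of triangles. The graph of $P_2$ is the path $u_0,w_1,v_1,u_1,\dots,u_m$.

If the signs exist, both maxima are zero. For $P_1$, take $v_i=s_i$ and $u_i=\sum_{j\le i}s_jd_j$. For $P_2$, take $u_0=0$, $u_i=s_i\sum_{j\le i}s_jd_j$, $v_i=u_i-d_i$ and $w_i=v_i^2$.

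Conversely, put $\varepsilon=1/(5mN)$. If $P_1>-\varepsilon^4$, each $u_i$ is within $2\varepsilon^2$ of $u_{i-1}\pm d_i$. If $P_2>-\varepsilon^4$, then $|v_i^2-u_{i-1}^2|<2\varepsilon^2$, so each $u_i$ is within $3\varepsilon$ of $\pm u_{i-1}+d_i$. In both cases $|u_0|,|u_m|<\varepsilon^2$. Unrolling the recurrence gives signs with
$$\Big|\sum s_id_i\Big|<3m\varepsilon+2\varepsilon^2<1/N.$$
This sum is a multiple of $1/N$, so it is zero. Thus each maximum is at most $-\varepsilon^4$ on negative instances.

*Base points.* Direct differentiation gives
$$\partial_x\partial_yT=\frac{\Phi(x,y)}{(1+(\gamma-1)(1-x)(1-y))^3},$$
where
$$\Phi(x,y)=\gamma^2-\gamma(\gamma-1)(x+y)+(\gamma-1)(\gamma-2)xy.$$
The polynomial $\Phi(x,x)$ is not identically zero. For $P_1$, fix a rational $p\in(0,1)$ with $\Phi(p,p)\ne0$.

For $P_2$, let $\gamma>2$. Then $\Phi(x,1)=\gamma-2(\gamma-1)x$ has a simple zero in $(0,1)$. So for a rational $q<1$ close to 1, the affine function $\Phi(\cdot,q)$ has a simple rational zero $p\in(0,q)$. Since $\Phi(p,\cdot)$ is affine and $\Phi(p,0)>0$, its only zero is $q$. Hence
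$$T_{xy}(p,p)\ne0,\qquad T_{xy}(p,q)=0,\qquad T_{xxy}(p,q)\ne0,$$
and these derivatives are rational.

For a small rational $\delta>0$, represent $u_i$, $v_i$ and $w_i$ by the *main variables* $p+\delta u_i$, $p+\delta v_i$ and $q+\delta^2w_i$. A multiple of $T(x,c)$ with constant $c$ is realized by attaching to $x$ a leaf with interval $[c,c]$.

*Mixed monomials.* Integrating $T_{xy}$ over a small rectangle gives, for $x=p+\delta u$, $x'=p+\delta v$ and $y=q+\delta^2w$,
$$T(x,x')-T(x,p)-T(p,x')+T(p,p)=\delta^2T_{xy}(p,p)\,uv+O(\delta^3),$$
$$T(x,y)-T(x,q)-T(p,y)+T(p,q)=\tfrac12\delta^4T_{xxy}(p,q)\,u^2w+O(\delta^5).$$
Every mixed monomial of $P_1$ or $P_2$ is therefore simulated, with error $O(\delta)$, by one edge between main variables and some leaves.

*Univariate monomials.* For $0<c<1$, put $\beta_c=(\gamma-1)(1-c)$ and $\pi_c=1+1/\beta_c\notin[0,1]$. Then
$$T(x,c)=\frac c{\beta_c}\Big(\frac{\pi_c}{\pi_c-x}-1\Big).$$
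Take $c=\frac15,\frac25,\frac35,\frac45$. The poles $\pi_c$ are distinct. At a base point $r$, the Taylor coefficients of orders $j=1,\dots,4$ of $1/(\pi_c-x)$ are $(\pi_c-r)^{-j-1}$. They form a nonsingular scaled Vandermonde matrix.

Hence each fixed rational polynomial of degree at most four equals a rational combination of 1 and these four functions $T(x,c)$, up to $O(|x-r|^5)$. Applying this to the powers of $x-r$ simulates all univariate monomials of $P_1$ and $P_2$ by leaves, each with error $O(\delta)$.

*Positive definiteness.* Each main variable has at most four main neighbors, and the corresponding coefficients are $O(\delta^{-4})$. For each main variable $x$, add $C\delta^{-4}x^2$ and subtract its simulation by leaves. This introduces another error $O(\delta)$ per variable. For a large constant $C$, the submatrix of the main variables is strictly diagonally dominant with positive diagonal, and so it is positive definite.

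Sufficiently large diagonal entries at the leaves then make all of $A$ positive definite, by the Schur complement criterion. These entries have polynomial length and add only a known constant, since the leaves are fixed.

*Conclusion.* Up to a known constant, the form differs from $P_1$ or $P_2$ by at most $C'm\delta$ on the whole box, for a sufficiently large integer $C'$. Take $\delta=\varepsilon^4/(4C'm)$ and multiply by $8/\varepsilon^4$. Apart from the constant, the maximum is at least $-2$ on positive instances and at most $-6$ on negative ones. All data have polynomial length.

Each main variable needs at most six leaves. The resulting graph thus has treewidth two for $P_1$, and is a caterpillar of bounded degree for $P_2$. ∎

**A problem.** The construction for trees uses a sign change of $T_{xy}$, which does not occur for $\gamma\le2$. We do not know whether trees are solvable in time $\operatorname{poly}(L)$ for those $\gamma\ne1$, in particular for the Hamacher product.
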